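# A short proof of Bayes factor consistency for nonnested linear models of growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zellner's $g$-prior with a suitable beta-prime hyper-prior gives a Bayes factor in closed form. Wang and Maruyama [*Bernoulli* **22** (2016) 2080–2100] found conditions for its consistency between two nonnested linear models, treating three growth regimes and two true models in six separate calculations. We obtain all six results from one limit. The Bayes factor splits into terms that each involve a single sum of squares, and the limit of its $n$th root follows from Chebyshev's inequality and a two-line bound on the gamma integral. Neither Stirling's formula nor the distribution of a ratio of sums of squares is needed. The limit also shows that the consistency thresholds are sharp, and that one of them is misprinted in the original statement.

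*Keywords:* Bayes factor; beta-prime prior; growing dimension; model selection consistency; nonnested models.

## 1. Introduction

Consider the normal linear regression model

$$
\mathbf Y=\mathbf 1_n\alpha+\mathbf X_p\boldsymbol\beta_p+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(\mathbf 0_n,\sigma^2\mathbf I_n),
\tag{1.1}
$$

where the $n\times p$ matrix $\mathbf X_p$ has centered, linearly independent columns. Two choices of columns, $j$ and $i$ in number, define the competing models

$$
M_j:\ \mathbf Y=\mathbf 1_n\alpha+\mathbf X_j\boldsymbol\beta_j+\boldsymbol\varepsilon,
\qquad
M_i:\ \mathbf Y=\mathbf 1_n\alpha+\mathbf X_i\boldsymbol\beta_i+\boldsymbol\varepsilon .
\tag{1.2}
$$

Neither model need contain the other. As is customary, a subscript denotes both a model and its dimension. The dimensions, design and coefficients may depend on $n$, and we ask whether the Bayes factor eventually selects the true model. Three kinds of growth have been studied.

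- *Scenario 1.* $i=O(n^{a_1})$ and $j=O(n^{a_2})$ with $0\le a_1\le a_2<1$.
- *Scenario 2.* $i=O(n^{a_1})$ with $0\le a_1<1$, and $n/j\to r>1$.
- *Scenario 3.* $n/j\to r>1$ and $n/i\to s>1$.

Moreno, Girón and Casella [5] analyze the intrinsic Bayes factor for nested models, and Girón et al. [1] extend the analysis to nonnested models in the first two scenarios. Moreno, Serrano-Pérez and Torres-Ruiz [6] compare several Bayes factors against the null model. For the closed-form Bayes factor of Maruyama and George [4], Maruyama [3] finds the consistency and inconsistency regions in ANOVA models, and Wang and Sun [10] treat nested regressions.

Wang and Maruyama [8] take up this Bayes factor for nonnested models. Their main results, Theorems 3–5 of [8], cover the three scenarios in turn. In each scenario they expand the Bayes factor by Stirling's formula and then rearrange the expansion once for each true model. The random part is handled by a three-case lemma on the ratio of the residual sums of squares of nested models, quoted without proof from [1]. The version of that lemma proved in [5] passes through the noncentral beta distribution.

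In this paper, we replace that argument by a single computation. Up to a factor common to both models and a factor of polynomial size, the marginal likelihood of a model is a product of two terms of the form $\Gamma(z)W^{-z}$, with $W$ a sum of squares. Each term has a limit of its own after taking $n$th roots. We therefore never need a joint distribution, a nesting relation, or a distinction between bounded, slowly growing and proportional dimensions. The complete proof is in the Appendix, and it uses no result of [1], [5] or [8].

Section 2 recalls the Bayes factor and factorizes it. Section 3 states the limit and deduces the consistency theorems. Section 4 applies the limit to two nonnested ANOVA models, which also give a counterexample to one threshold as printed in [8]. Section 5 contains some closing comments.

## 2. Bayes factor

Let $M_0$ be the model with an intercept only, and give $(\alpha,\sigma^2)$ the prior density $1/\sigma^2$ in every model. Under a model $M_k$ with $k$ predictors, take Zellner's prior [11], $\boldsymbol\beta_k\mid g,\sigma^2\sim N(\mathbf 0,g\sigma^2(\mathbf X_k'\mathbf X_k)^{-1})$, together with

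$$
\pi(g)\propto g^b(1+g)^{-a-b-2},\qquad b=\frac{n-k-1}{2}-a-2 .
$$

Here $a>-1$ is fixed, and $n$ is large enough that $b>-1$. Put

$$
u_k=\frac k2+a+1,\qquad v_k=\frac{n-k-1}{2},
$$

and let $R_k^2$ be the coefficient of determination of $M_k$. The Bayes factor studied in [8], which comes from Theorem 3.1 of [4], is

$$
\operatorname{BF}[M_j:M_i]=\frac{\Gamma(u_j)\Gamma(v_j)\,(1-R_j^2)^{a+1-v_j}}{\Gamma(u_i)\Gamma(v_i)\,(1-R_i^2)^{a+1-v_i}} .
\tag{2.1}
$$

For what follows, (2.1) may be taken as a definition.

Write $\mathbf H_k=\mathbf X_k(\mathbf X_k'\mathbf X_k)^{-1}\mathbf X_k'$ and $\mathbf H_0=\mathbf 0$. The matrix $\mathbf Q_k=\mathbf I_n-n^{-1}\mathbf 1_n\mathbf 1_n'-\mathbf H_k$ is an orthogonal projection of rank $n-k-1$. Set

$$
S_k=\frac{\|\mathbf Q_k\mathbf Y\|^2}{2\sigma^2},\qquad G(z,w)=\frac{\Gamma(z)}{w^{z}} .
$$

Then $1-R_k^2=S_k/S_0$. Since $v_k-a-1=(n-1)/2-u_k$, the numerator and denominator of (2.1) share the factor $S_0^{(n-1)/2}$. Cancelling it gives the exact identity

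$$
\operatorname{BF}[M_j:M_i]=\frac{L_j}{L_i},\qquad L_k=G(u_k,S_0)\,G(v_k,S_k)\,S_k^{a+1}.
\tag{2.2}
$$

This form resembles the minimum description length criteria of Rissanen [7] and Hansen and Yu [2], which also weigh two sums of squares by their degrees of freedom.

## 3. Bayes factor consistency for nonnested linear models

Suppose that the data come from $M_T:\mathbf Y=\boldsymbol\mu+\boldsymbol\varepsilon$, where $\boldsymbol\mu=\mathbf 1_n\alpha+\mathbf X_T\boldsymbol\beta_T$. Limits of random quantities are in probability under $M_T$. The Bayes factor is *consistent under $M_j$* if (2.1) tends to infinity when $T=j$, and *consistent under $M_i$* if it tends to zero when $T=i$.

The pseudo-distance from $M_T$ to $M_k$ used in [1, 8] is

$$
\delta_{Tk}=\frac{\boldsymbol\beta_T'\mathbf X_T'(\mathbf I_n-\mathbf H_k)\mathbf X_T\boldsymbol\beta_T}{n\sigma^2}=\frac{\|\mathbf Q_k\boldsymbol\mu\|^2}{n\sigma^2}.
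$$

Clearly $\delta_{TT}=0$ and $0\le\delta_{Tk}\le\delta_{T0}$. We assume throughout that

$$
\frac kn\to\rho_k\in[0,1)\quad\text{and}\quad \delta_{Tk}\to\delta_{Tk}^*<\infty\qquad\text{for }k=0,i,j.
\tag{3.1}
$$

The first condition holds in all three scenarios, and the second is the standing assumption of [8]. We use the convention $0^0=1$.

Two elementary lemmas describe the ingredients of (2.2). All proofs are deferred to the Appendix.

**Lemma 1.** *Let $z_n$ be positive numbers bounded away from zero, and let $W_n$ be positive random variables. If $2z_n/n\to z\in[0,\infty)$ and $2W_n/n\to w\in(0,\infty)$, then*

$$
G(z_n,W_n)^{2/n}\to\Bigl(\frac{z}{ew}\Bigr)^{z}.
$$

**Lemma 2.** *For $k=0,i,j$, we have $2S_k/n\to1-\rho_k+\delta_{Tk}^*$.*

Lemma 1 allows $z=0$ and does not require $z_n\to\infty$. This is why the scenarios need no separate treatment. Applying it to the two $G$-terms in (2.2) gives the exponential rate of the Bayes factor.

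**Theorem 1.** *Under (3.1), whether or not $M_T$ is one of the two candidates,*

$$
\operatorname{BF}[M_j:M_i]^{2/n}\to\frac{\lambda_j}{\lambda_i},
\qquad
\lambda_k=\Bigl(\frac{\rho_k}{1+\delta_{T0}^*}\Bigr)^{\rho_k}\Bigl(\frac{1-\rho_k}{1-\rho_k+\delta_{Tk}^*}\Bigr)^{1-\rho_k}.
\tag{3.2}
$$

The first factor of $\lambda_k$ is the price that $M_k$ pays for its dimension, and it equals one when $k=o(n)$. The second is the price of its lack of fit, and it equals one when $M_k$ is true. Comparing the two values of $\lambda$ decides consistency.

**Theorem 2.** *Assume (3.1). Let $M_T$ be one of $M_i$ and $M_j$, and let $M_k$ be the other. Define*

$$
\tau(x,y,d)=(1-y)\Bigl\{\Bigl[\frac{y^y}{x^x}(1+d)^{x-y}\Bigr]^{1/(1-y)}-1\Bigr\}.
\tag{3.3}
$$

(a) *If $\delta_{Tk}^*>\tau(\rho_T,\rho_k,\delta_{T0}^*)$, then $\operatorname{BF}[M_T:M_k]\to\infty$, so the Bayes factor is consistent under $M_T$.*

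(b) *If $\delta_{Tk}^*<\tau(\rho_T,\rho_k,\delta_{T0}^*)$, then $\operatorname{BF}[M_T:M_k]\to0$, so it is inconsistent.*

The theorems of Wang and Maruyama are particular values of $\tau$.

**Corollary 1.** *In each row of Table 1, the Bayes factor (2.1) is consistent under the stated condition. It is inconsistent when the strict inequality is reversed.*

**Table 1.** The consistency conditions given by Theorem 2.

| Scenario | True model | $(\rho_T,\rho_k)$ | Condition | Result of [8] |
|---|---|---|---|---|
| 1 | $M_i$ | $(0,0)$ | $\delta_{ij}^*>0$ | Theorem 3 |
| 1 | $M_j$ | $(0,0)$ | $\delta_{ji}^*>0$ | Theorem 3 |
| 2 | $M_i$ | $(0,1/r)$ | none | Theorem 4(a) |
| 2 | $M_j$ | $(1/r,0)$ | $\delta_{ji}^*>[r(1+\delta_{j0}^*)]^{1/r}-1$ | Theorem 4(b) |
| 3 | $M_i$ | $(1/s,1/r)$ | $\delta_{ij}^*>\frac{r-1}{r}\Bigl\{\Bigl[\frac{s^{1/s}}{r^{1/r}}(1+\delta_{i0}^*)^{1/s-1/r}\Bigr]^{r/(r-1)}-1\Bigr\}$ | Theorem 5(a) |
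| 3 | $M_j$ | $(1/r,1/s)$ | $\delta_{ji}^*>\frac{s-1}{s}\Bigl\{\Bigl[\frac{r^{1/r}}{s^{1/s}}(1+\delta_{j0}^*)^{1/r-1/s}\Bigr]^{s/(s-1)}-1\Bigr\}$ | Theorem 5(b) |

Three comments relate the table to the statements in [8].

First, several hypotheses made there can be dropped. The upper bound $\delta_{Tk}^*\le\delta_{T0}^*$ always holds. The extra conditions on $\delta_{T0}^*$ in Theorems 4(b) and 5 of [8] amount to $\delta_{T0}^*>\tau$, which follows from $\delta_{Tk}^*>\tau$. The condition $\delta_{ij}^*>0$ in their Theorem 4(a) is not needed, nor is the ordering $r\le s$.

Second, Theorem 2 shows that no positive threshold can be lowered. It also covers every dimension of order $o(n)$, for example $n/\log n$.

Third, the last row differs from the printed statement of Theorem 5(b) in [8]. Put

$$
A=\frac{r^{1/r}}{s^{1/s}}(1+\delta_{j0}^*)^{1/r-1/s}.
$$

Our threshold is $\frac{s-1}{s}(A^{s/(s-1)}-1)$, and this is also the bound derived in the proof in [8]. The statement there prints instead

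$$
\phi=\frac{s-1}{s}(A-1)^{s/(s-1)} .
\tag{3.4}
$$

If $A=1$, the two agree. If $A<1$, then (3.4) involves a power of a negative number, and Corollary 1 gives consistency for every value of $\delta_{ji}^*$. If $A>1$, then (3.4) is strictly smaller than our threshold, and Theorem 2(b) shows that the printed statement fails between the two values. The last row of Table 1 is thus the correct reading of that theorem.

## 4. Application

Scenario 3 arises when two factors compete to explain many small tables. Suppose that we observe $N$ tables, each with $r\ge2$ rows, $s\ge2$ columns and one observation per cell. Let $y_{lhc}$ be the entry in row $h$ and column $c$ of table $l$, and compare

$$
M_j:\ y_{lhc}=m_l+\gamma_{lc}+\varepsilon_{lhc},
\qquad
M_i:\ y_{lhc}=m_l+\eta_{lh}+\varepsilon_{lhc},
$$

where $\sum_c\gamma_{lc}=\sum_h\eta_{lh}=0$ for every $l$.

The contrasts between tables, between columns within tables, and between rows within tables span three orthogonal spaces. Taking bases of these spaces as the columns of $\mathbf X_p$ puts the problem in the form (1.2), with $n=Nrs$, $j=Ns-1$ and $i=Nr-1$. Hence $n/j\to r$ and $n/i\to s$ as $N\to\infty$. Under $M_j$, with $\bar m$ the average of the $m_l$,

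$$
\delta_{ji}=\frac{1}{Ns\sigma^2}\sum_{l,c}\gamma_{lc}^2,
\qquad
\delta_{j0}=\delta_{ji}+\frac{1}{N\sigma^2}\sum_l(m_l-\bar m)^2 .
$$

Take $r=2$, $s=4$, $\sigma=1$, $\gamma_{lc}=(-1)^c$ and $m_l=(-1)^l\sqrt{14}$. Then $\delta_{ji}^*=1$, $\delta_{j0}^*=15$ and $A=2$, so (3.4) gives $\phi=3/4$. All printed hypotheses of Theorem 5(b) of [8] hold: $\delta_{ji}^*\in(3/4,15]$, and the condition on $\delta_{j0}^*$ reads $21^{3/4}>2$. However, Theorem 1 gives

$$
\operatorname{BF}[M_j:M_i]^{2/n}\to\frac12\Bigl(\frac73\Bigr)^{3/4}=\Bigl(\frac{343}{432}\Bigr)^{1/4}<1 .
$$

The Bayes factor therefore tends to zero although $M_j$ is true. The correct threshold here is $\frac34(2^{4/3}-1)\approx1.14$.

If the $m_l$ are all equal instead, then $\delta_{j0}^*=1$ and the limit becomes $2^{-1/4}(7/3)^{3/4}>1$. Table effects that both models fit equally well can thus reverse the decision.

## 5. Concluding remarks

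The consistency theory of (2.1) in all three scenarios reduces to the comparison of the two numbers $\lambda_i$ and $\lambda_j$. The tools are classical. The saving comes from applying them to the separate terms of (2.2), before any growth regime or true model has been specified.

Normality enters only through one variance in Lemma 2. Suppose that the errors are independent draws from a fixed distribution with mean zero, variance $\sigma^2$ and finite fourth moment. For a projection $\mathbf Q=(q_{lm})$,

$$
\operatorname{Var}(\boldsymbol\varepsilon'\mathbf Q\boldsymbol\varepsilon)=2\sigma^4\operatorname{tr}\mathbf Q+(E\varepsilon_1^4-3\sigma^4)\sum_l q_{ll}^2=O(n),
$$

so Theorems 1 and 2 hold for the statistic (2.1) with the same proofs. Nonnormal errors have been considered for the related problem of posterior consistency in [9].

We make no claim in the boundary case $\delta_{Tk}^*=\tau$, where the limit in (3.2) equals one. The argument also relies on the closed form (2.1), and so does not address other choices of $b$ or the intrinsic Bayes factor.

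## Appendix

The gamma bounds below are textbook estimates. The moment calculation in Lemma 2 is also standard, and is used in the Appendix of [5] for the two independent components of a ratio.

**Proof of Lemma 1.** Let $z>0$. Restricting $\Gamma(z+1)=\int_0^\infty t^ze^{-t}\,dt$ to $t\ge z$ gives $\Gamma(z+1)\ge z^ze^{-z}$. The inequality $y\le e^{y-1}$ at $y=t/(z+1)$ gives $t^ze^{-t}\le(z+1)^ze^{-z}e^{-t/(z+1)}$. Integrating, we get $\Gamma(z+1)\le(z+1)^{z+1}e^{-z}\le e(z+1)z^ze^{-z}$. Thus $\theta(z)=\Gamma(z)(e/z)^z$ satisfies

$$
\frac1z\le\theta(z)\le e\Bigl(1+\frac1z\Bigr)\qquad\text{for all }z>0 .
$$

As $z_n$ is $O(n)$ and bounded away from zero, $\theta(z_n)^{2/n}\to1$. Now

$$
G(z_n,W_n)^{2/n}=\theta(z_n)^{2/n}\Bigl(\frac{2z_n/n}{e\cdot 2W_n/n}\Bigr)^{2z_n/n},
$$

and the map $(z,w)\mapsto(z/(ew))^z$ is continuous on $[0,\infty)\times(0,\infty)$. The result follows. $\square$

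**Proof of Lemma 2.** Expanding the square gives

$$
\frac{2S_k}{n}=\delta_{Tk}+\frac{2\boldsymbol\mu'\mathbf Q_k\boldsymbol\varepsilon}{n\sigma^2}+\frac{\boldsymbol\varepsilon'\mathbf Q_k\boldsymbol\varepsilon}{n\sigma^2}.
$$

The second term has mean zero and variance $4\delta_{Tk}/n$. The third has mean $(n-k-1)/n$ and variance $2(n-k-1)/n^2$. Both variances tend to zero, so Chebyshev's inequality gives the claim. $\square$

**Proof of Theorem 1.** Let $k$ be $i$ or $j$. We have $2u_k/n\to\rho_k$ and $2v_k/n\to1-\rho_k$, and both $u_k$ and $v_k$ are bounded away from zero. By Lemmas 1 and 2,

$$
G(u_k,S_0)^{2/n}\to\Bigl(\frac{\rho_k}{e(1+\delta_{T0}^*)}\Bigr)^{\rho_k},
\qquad
G(v_k,S_k)^{2/n}\to\Bigl(\frac{1-\rho_k}{e(1-\rho_k+\delta_{Tk}^*)}\Bigr)^{1-\rho_k}.
$$

Also $S_k^{2(a+1)/n}\to1$, because $S_k/n$ has a finite positive limit. Multiplying, we obtain $L_k^{2/n}\to\lambda_k/e>0$, and (2.2) gives (3.2). $\square$

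**Proof of Theorem 2.** Put $x=\rho_T$, $y=\rho_k$ and $d=\delta_{T0}^*$. Since $\delta_{TT}^*=0$, Theorem 1 gives

$$
\operatorname{BF}[M_T:M_k]^{2/n}\to\frac{\bigl(1+\delta_{Tk}^*/(1-y)\bigr)^{1-y}}{y^yx^{-x}(1+d)^{x-y}} .
$$

By (3.3), this limit exceeds one if $\delta_{Tk}^*>\tau(x,y,d)$, and is less than one if $\delta_{Tk}^*<\tau(x,y,d)$. Raising to the power $n/2$ proves (a) and (b). $\square$

**Proof of Corollary 1.** Substitute the third column of Table 1 into (3.3). In the third row, $\tau(0,y,d)=(1-y)\{[y/(1+d)]^{y/(1-y)}-1\}$ is negative for $y=1/r$, so the condition of Theorem 2(a) always holds. $\square$
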